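# Learning Independent Cascade Networks: From Correlation Decay to Global Outbreaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cascades are needed to recover a directed network on $n$ nodes from infection times in the discrete-time independent cascade model. Netrapalli and Sanghavi (2012) gave guarantees under correlation decay, which makes outbreaks die quickly. They left open the case in which one seed can reach a constant fraction of the network.

We resolve this case. Let $\beta$ bound the total incoming weight of a node, and let $\rho$ be a lower bound on the probability that a cascade reaches the tail of an edge without passing through its head. A polynomial-time algorithm finds every such edge of transmission probability at least $\eta$, with no false edges, from $O(\beta^5e^{2\beta}\log n/(\rho\eta^2))$ cascades. It allows any seed distribution and needs no degree bound or eigenvalue condition. We also prove that $\Omega(e^{2\beta}\log n/(\rho\eta^2))$ cascades are necessary. The algorithm resembles the cross-position pairwise estimator from multinomial logit bandits and corrects for position effects that must themselves be learned.

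## 1. Introduction

The independent cascade model (Kempe et al. 2003) is a standard description of how information, products and diseases spread. Each newly infected node has one chance to infect each of its out-neighbors. The network is usually hidden. An observer sees when each node is infected, but not by whom, and must infer the edges from repeated cascades.

Netrapalli and Sanghavi (2012) began the study of the sample complexity of this problem. They showed that a node of in-degree $d$ needs to be infected only $O(d^2\log n)$ times before its parents can be identified. Their proof requires *correlation decay*: the transmission probabilities into each node sum to less than one. Every infection is then likely to lie close to a seed. Their concluding section asks what happens without this assumption, when a single seed can cause a global outbreak.

In that regime, almost all the data come from the interior of an outbreak, where infection times are strongly dependent. Later guarantees for this model either assume that the resulting regression design is well conditioned, or rely on infections at and near the seeds. With one random seed per cascade, the second approach needs $\Omega(n)$ cascades.

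Our goal is to determine the sample complexity without either restriction. Our estimator has a counterpart in assortment learning. Chen et al. (2026) estimate the attraction of a product by conditioning on the customer choosing either that product or nothing. All other products cancel. What remains is a coin whose odds equal the unknown attraction times a position effect, and these coins can be pooled across adaptively chosen positions.

A cascade has the same structure. Suppose that $v$ escapes infection at time $t+1$. Conditional on this event, the odds that $u$ was infected at time $t$ equal its prior odds times $1-p_{uv}$, where $p_{uv}$ is the transmission probability. All other parents of $v$ cancel. The prior odds of $u$ act as a position effect, but they are unknown, and handling this is the main technical task of the paper.

### 1.1 Our Contributions

**A pairwise estimator with learned position effects.** We estimate each transmission probability separately, with no model for the other parents of the target. The position effects are learned online. We cancel their first-order error using binary forecasts of the target's survival, which we call *gates*. The gates also select the rounds on which the position effects are trained. Theorem 1 bounds the error in terms of an observable effective exposure.

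**Recovery without correlation decay.** Theorem 2 gives the bound $O(\beta^5e^{2\beta}\log n/(\rho\eta^2))$ for every seed distribution. In particular, $O(\log n)$ single-seed cascades suffice when $\beta,\rho,\eta$ are constants. For undirected networks under the seeding of Netrapalli and Sanghavi, with $\beta,\eta$ constant, a node's neighborhood is recovered once its expected number of infections reaches order $\log n$ (Corollary 1).

**A matching lower bound.** Theorem 3 proves the bound $\Omega(e^{2\beta}\log n/(\rho\eta^2))$ for directed networks with global outbreaks and large $n$. The dependence on $n$, $\rho$ and $\eta$, and the exponent $2\beta$, are therefore optimal. A factor $\beta^5$ remains between the bounds.

### 1.2 Related Literature

**Network inference in discrete time.** Pouget-Abadie and Horel (2015) replace correlation decay by a restricted eigenvalue assumption. Chen et al. (2021) avoid both assumptions by using only the first step of each cascade, so their bound grows polynomially in the inverse of the seeding probability $p_{\rm init}$. Hoffmann and Caramanis (2019) treat noisy times with a single seed. Netrapalli and Sanghavi (2012) and Park and Honorio (2016) give lower bounds of order $d\log n$ for sparse networks. Table 1 compares the upper bounds.

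*Table 1. Guarantees in discrete time. The first four rows suppress dependence on edge probabilities and on the constants in their assumptions.*

| Work | Main condition | Sample size |
|---|---|---|
| Netrapalli and Sanghavi (2012) | Correlation decay | $O(d^2\log n/p_{\rm init})$ cascades |
| Pouget-Abadie and Horel (2015) | Restricted eigenvalue | $O(d\log n)$ steps per node |
| Hoffmann and Caramanis (2019) | Fixed degree, one seed | $O(n\log n)$ cascades |
| Chen et al. (2021) | Independent seeds | $\mathrm{poly}(1/p_{\rm init})\log n$ cascades |
| **This paper** | Width $\beta$, reach $\rho$, any seeds | $O(\beta^5e^{2\beta}\log n/(\rho\eta^2))$ cascades |

**Other network models.** In continuous time, Abrahao et al. (2013) use $\mathrm{poly}(d)\log n$ traces when every edge eventually transmits, and Daneshmand et al. (2014) use $O(d^3\log n)$ under an incoherence condition. Linkerhägner et al. (2026) obtain logarithmic observation time for weakly interacting Hawkes networks. These models have no simultaneous infections, which are the source of our factor $e^{2\beta}$. A similar exponential dependence on width is known for Ising models (Santhanam and Wainwright 2012, Klivans and Meka 2017).

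**Pairwise estimation and bias correction.** We take the pairwise form of Lemma 1 and the clipping from Chen et al. (2026), who build on Saha and Gaillard (2024) and also use a refined filtration and a pooled estimator. Their analysis of this estimator assumes known position effects.

Our correction has the form of a doubly robust score (Robins 1994, Chernozhukov et al. 2018). Tan (2020) and Hirshberg and Wager (2021) show that balancing conditions can replace a correct model for one of the two nuisance functions. The gates are a form of defensive forecasting (Vovk et al. 2005, Gupta et al. 2022). The position effects are learned by multiplicative weights, as in Klivans and Meka (2017), with the update of Cesa-Bianchi et al. (2007).

### 1.3 Notations and Organization

**Notations.** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The relation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

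**Organization.** Section 2 defines the problem. Section 3 presents the algorithm and its guarantees, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the supplementary materials.

## 2. Problem Formulation

There are $n\ge2$ nodes. Each ordered pair has an unknown probability $p_{uv}\in[0,1)$, with $p_{vv}=0$. The pair is an *edge* if $p_{uv}>0$, and its *weight* is $\theta_{uv}=-\log(1-p_{uv})$.

A cascade starts from a seed set $S_0$, drawn from an arbitrary unknown distribution. Each pair $(u,v)$ is *open* with probability $p_{uv}$, independently of the other pairs and of $S_0$. The infection time $t_v$ is the length of a shortest open directed path from $S_0$ to $v$, or $\infty$ if none exists. Let $S_t=\{v:t_v=t\}$. Given $S_0,\dots,S_{t-1}$, the uninfected nodes join $S_t$ independently, with

$$
\mathbb P(w\notin S_t\mid S_0,\dots,S_{t-1})=\exp\Big(-\sum_{x\in S_{t-1}}\theta_{xw}\Big). \tag{1}
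$$

The learner observes the infection times in $m$ independent cascades.

### 2.1 Width and Reach

The learner knows a *width* bound $\beta\ge1$ such that $\sum_u\theta_{uv}\le\beta$ for all $v$. The *reach* of a pair is

$$
\rho_{uv}=\mathbb P\big(u,v\notin S_0,\text{ and an open path from }S_0\text{ to }u\text{ avoids }v\big).
$$

Some quantity of this kind is unavoidable. If $u$ can be infected only through $v$, then $p_{uv}$ has no effect on the data. If two nodes are infected only as seeds, and always together, their outgoing edges cannot be told apart.

An output $\widehat E$ is **$(\eta,\rho)$-correct** if it contains only edges and contains every $(u,v)$ with $p_{uv}\ge\eta$ and $\rho_{uv}\ge\rho$.

### 2.2 Independent Seeding Model

Netrapalli and Sanghavi (2012) seed each node independently with probability $p_{\rm init}$, which we take to be at most $1/2$. Their correlation decay condition is $\sum_up_{uv}\le1-\alpha$ for all $v$, for some $\alpha>0$. It implies $\prod_u(1-p_{uv})\ge\alpha$, so we may take $\beta=\max\{1,\log(1/\alpha)\}$.

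Bounded width is a much weaker condition. For example, the complete network with weights $2/n$ has width at most $2$ and has global outbreaks.

## 3. Algorithm Design and Sample Complexity Analysis

Fix distinct nodes $u,v$, and put $q=1-p_{uv}$. Step $t\ge1$ of a cascade is a *round* for this pair if $S_{t-1}\ne\emptyset$, $t_u\ge t$ and $t_v>t$. Rounds are ordered by cascade and then by time. In each round, define

$$
Z_w=\mathbf 1\{w\in S_{t-1}\},\qquad A=\mathbf 1\{t_u=t\},\qquad Y=\mathbf 1\{t_v>t+1\}.
$$

We omit the round index $s$. An unmarked sum runs over all rounds.

**Pairwise reduction.** Let $\mathcal F_s$ contain the earlier cascades, the sets $S_0,\dots,S_{t-1}$, and $S_t\setminus\{u\}$. It reveals all of step $t$ except $A$. Write $\mathbb E_s$ for expectation given $\mathcal F_s$, and define

$$
\Lambda=\sum_w\theta_{wu}Z_w,\qquad a=e^{-\Lambda},\qquad \pi=1-a,\qquad b=\exp\Big(-\sum_{w\in S_t\setminus\{u\}}\theta_{wv}\Big).
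$$

**Lemma 1.** *In every round, $\mathbb P(A=1\mid\mathcal F_s)=\pi$ and $\mathbb P(Y=1\mid\mathcal F_s,A)=bq^A$. Hence, with $\omega=\pi/a$,*

$$
\mathbb P(A=1\mid\mathcal F_s,\,Y=1)=\frac{q\omega}{1+q\omega}.
$$

This is the pairwise law of Chen et al. (2026), with attraction $q$ and position effect $\omega$. Their score is $\sum Y\,(A-q\omega/(1+q\omega))$. Multiplying each term by $a(1+q\omega)$ gives a score that is linear in $q$:

$$
\sum Y\big[Aa-q(1-A)\pi\big]. \tag{2}
$$

We measure the information in the data by the *exposure* $I=\sum a\pi b$, the summed conditional mean of the slope of (2), up to sign.

**Gating mechanism.** The quantity $\Lambda$ depends on the unknown edges into $u$. Given an estimate $\hat\Lambda$, put $\hat a=e^{-\hat\Lambda}$, $\hat\pi=1-\hat a$ and $\xi=\hat\Lambda-\Lambda$. Substituting these estimates into (2) creates a bias of $qb(\hat a-a)$ in each round.

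The residual $A-\hat\pi$ has conditional mean $\hat a-a$, so subtracting $qb(A-\hat\pi)$ would remove the bias. We replace the unknown $b$ by a bit $g^0$, chosen before $A$ and $Y$ are read. This bit need not be close to $b$. It only has to match $Y$ in aggregate, over the rounds with $A=0$, when tested against quadratic monomials in $(Z,\hat\Lambda)$. That suffices because $\xi$ and $\xi^2$ are combinations of these monomials whose coefficients have small total size.

A second bit $g^1$ does the same for the rounds with $A=1$. We train $\hat\Lambda$ only when one of the two gates is open. This keeps the training noise on the scale of $I$, even when $v$ rarely survives.

---

**Algorithm 1. Gated pairwise estimator for $(u,v)$**

**Initialization.** Input a step size $\varepsilon\in(0,1/2]$. Set $N=D=0$ and $h_w=1$ for $w\in[n]$. Set $W^{j,\pm}_{ik}=1$ for $j\in\{0,1\}$ and $i,k\in[n+2]$.

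**For each round:**

1. *Position effect.* Set $\hat\Lambda=\beta\sum_wh_wZ_w/\sum_wh_w$ and $z=(Z_1,\dots,Z_n,\hat\Lambda/\beta,1)$.
2. *Gates.* For $j=0,1$, set $g^j=\mathbf 1\{\sum_{i,k}(W^{j,+}_{ik}-W^{j,-}_{ik})z_iz_k>0\}$. Let $\bar g=\max(g^0,g^1)$.
3. *Residuals.* Read $A,Y$. Set $\kappa=1-A+A\hat a$, $\ \zeta=\kappa(Y-g^A)$ and $r=\bar g(1-A-\hat a)$.
4. *Weights.* Multiply each $W^{A,\pm}_{ik}$ by $1\pm\varepsilon\zeta z_iz_k$, and each $h_w$ by $1-\varepsilon rZ_w$.
5. *Score.* Add $A\hat aY$ to $N$. Add $(1-A)\hat\pi Y+g^0(A-\hat\pi)$ to $D$.

**Return** $D$ and $\hat p_{uv}=1-\min(N/D,1)$, with $\hat p_{uv}=0$ if $D\le0$.

---

Only the nonzero coordinates of $z$ affect the gates, and the sets $S_t$ are disjoint. A cascade therefore costs $O(n^2)$ arithmetic operations per pair, and the total cost is $O(mn^4)$.

**Concentration of the corrected score.** Fix $\delta\in(0,1)$, and put $L=\log(35n^4/\delta)$ and $K=L/\varepsilon$. The weight updates give two deterministic guarantees.

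**Lemma 2.** *On every sample path, for all $j,i,k$ and both signs,*

$$
\sum\mathbf 1\{A=j\}\big[\pm\zeta z_iz_k-\varepsilon(\zeta z_iz_k)^2\big]\le K,
\qquad
\sum\big[r\xi/\beta-\varepsilon r^2\big]\le K .
$$

Together they control both the corrected score $N-qD$ and its slope.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $\beta^3\varepsilon\le1/1800$, then with probability at least $1-34\delta/35$, every ordered pair satisfies*

$$
|N-qD|\le C_1R,\qquad D\ge I/2-C_1R,\qquad\text{where } R=\beta^2K+\beta^3\varepsilon I .
$$

### 3.1 Sample Complexity Analysis

The first theorem shows that $D$ is an observable measure of exposure.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that the following holds whenever $\varepsilon\le1/(C\beta^3)$. With probability at least $1-\delta$, every ordered pair satisfies $D\ge I/4-C\beta^2L/\varepsilon$ and, if $D>0$,*

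$$
|\hat p_{uv}-p_{uv}|\le C\Big(\beta^3\varepsilon+\frac{\beta^2L}{\varepsilon D}\Big).
$$

To pass from exposure to cascades, we use the following bound.

**Lemma 4.** *The exposure $I$ is a sum of $m$ independent variables in $[0,\beta]$, each with mean at least $e^{-2\beta}\rho_{uv}$.*

For a target $\eta\in(0,1)$, set

$$
\varepsilon=\frac{\eta}{6C\beta^3},\qquad D_0=\frac{36C^2\beta^5L}{\eta^2},\qquad
\widehat E=\{(u,v): D\ge D_0,\ \hat p_{uv}\ge\eta/2\}.
$$

**Theorem 2.** *For every network of width at most $\beta$ and every seed distribution, with probability at least $1-\delta$, the set $\widehat E$ contains only edges and contains every $(u,v)$ with $p_{uv}\ge\eta$ and $m\rho_{uv}\ge16e^{2\beta}D_0$. Thus an $(\eta,\rho)$-correct output is obtained from*

$$
m=O\Big(\frac{\beta^5e^{2\beta}\log(n/\delta)}{\rho\,\eta^2}\Big)
$$

*cascades. The algorithm does not need to know $\rho$.*

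**Discussion on independent seeding.** Independent seeding can be treated as one more step of the cascade, started by a virtual node. Let $\rho^+_{uv}$ be the probability that $u$ is a seed or is reached from a seed by an open path avoiding $v$.

**Corollary 1.** *Under independent seeding, there is $m_0=O(\beta^5e^{2\beta}\log(n/\delta)/\eta^2)$ such that the algorithm, run with the virtual node, has the following guarantees with probability at least $1-\delta$.*

1. *It reports only edges, and reports every $(u,v)$ with $p_{uv}\ge\eta$ and $m\rho^+_{uv}\ge m_0$.*
2. *Suppose that every edge is present in both directions and has probability at least $\eta$. Ignoring directions in the output then gives the exact neighborhood of every $v$ with $m\,\mathbb P(t_v<\infty)\ge2m_0$.*

Part 2 measures cost by the number of infections of a node, as Netrapalli and Sanghavi do, and it does not depend on $p_{\rm init}$. Under correlation decay, part 1 and $\rho^+_{uv}\ge p_{\rm init}$ give $O(\log n/(p_{\rm init}\eta^2))$ cascades for fixed $\alpha$ and $\delta$. This bound has no dependence on the degree or on the weakest edge.

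## 4. Lower Bound for Global Outbreaks

Each of the two factors $e^{-\beta}$ in Lemma 4 reflects a real obstacle. Candidate parents of $v$ may be infected simultaneously except with probability about $e^{-\beta}$. When they are separated, other parents may infect $v$ anyway, again except with probability about $e^{-\beta}$. Both obstacles can occur in one network.

**Theorem 3.** *Fix $\beta\ge2$, $\eta\in(0,1/4]$ and $\rho\in(0,1/8]$. Let $n$ be sufficiently large, and seed each node independently with probability $p_{\rm init}=16\rho/n$. Any algorithm that is $(\eta,\rho)$-correct with probability at least $1/2$ on every network of width at most $\beta$ requires*

$$
m\ge\frac{e^{2\beta}\log n}{800\,\rho\,\eta^2}.
$$

In the hard instances, a typical seed infects a constant fraction of the nodes with constant probability. The bound therefore holds in the regime that Netrapalli and Sanghavi left open.

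## 5. Conclusion

Correlation decay is not needed to learn an independent cascade network. Up to a factor $\beta^5$, the sample complexity is $e^{2\beta}\log n/(\rho\eta^2)$, and it is attained in polynomial time. Conditioning on the survival of a target turns each edge into a one-parameter pairwise problem, and the gates allow its position effects to be learned from the same data.

Several questions remain. We have not determined the correct power of $\beta$, and our lower bound does not show that the exponent $2\beta$ is necessary for undirected networks. Unknown transmission delays also need a new argument. An edge with delay two can be confused with a path of length two, so the cancellation in Lemma 1 no longer isolates it.

---

# Supplementary Materials

## EC.1 Technical Lemmas

In this section, sums have finitely many terms, a variable indexed by $s$ is $\mathcal F_{s+1}$-measurable, $\varepsilon\in(0,1]$, and $K=L/\varepsilon$. The first lemma is a standard form of Freedman's inequality.

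**Lemma EC.1.** *If $|X_s|\le1$, then with probability at least $1-2e^{-L}$,*

$$
\Big|\sum(X_s-\mathbb E_sX_s)\Big|\le K+\varepsilon\sum\mathbb E_sX_s^2 .
$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_se^{\pm\varepsilon X_s}\le\exp(\pm\varepsilon\mathbb E_sX_s+\varepsilon^2\mathbb E_sX_s^2)$. Thus $\exp(\pm\varepsilon\sum(X_s-\mathbb E_sX_s)-\varepsilon^2\sum\mathbb E_sX_s^2)$ has mean at most one. Apply Markov's inequality for each sign. ∎

**Lemma EC.2.** *Suppose that $|U_s|\le|V_s|\le1$ and that $\sum(U_s-\varepsilon V_s^2)\le K$ on every path. Then with probability at least $1-2e^{-L}$,*

$$
\sum\mathbb E_sU_s\le3K+3\varepsilon\sum\mathbb E_sV_s^2 .
$$

*Proof.* Put $X_s=(U_s-\varepsilon V_s^2)/2$, so that $|X_s|\le|V_s|$. Lemma EC.1 gives $\sum\mathbb E_sX_s\le K/2+K+\varepsilon\sum\mathbb E_sV_s^2$. Rearranging proves the claim. ∎

## EC.2 Proofs Omitted in Section 3

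### EC.2.1 Probabilistic Setup and Proof of Lemma 1

Order the indices $s=(c,t)\in[m]\times[n]$ lexicographically, where $c$ labels the cascade. Define $\mathcal F_s$ as in Section 3, and append a final $\sigma$-field containing all the data. These $\sigma$-fields increase.

Whether $s$ is a round is $\mathcal F_s$-measurable. Indices that are not rounds contribute zero to every sum. The variables $A$ and $Y$ are $\mathcal F_{s+1}$-measurable, where for $Y$ we use $v\ne u$. Consequently $Z,\Lambda,b,\hat\Lambda,g^0,g^1$ are $\mathcal F_s$-measurable.

By the conditional independence in (1), revealing $S_t\setminus\{u\}$ does not change the law of $A$. So $A$ is Bernoulli with mean $\pi$. Together, $\mathcal F_s$ and $A$ reveal exactly the history through step $t$. Applying (1) to $v$ at step $t+1$ gives the survival probability $bq^A$. Finally, Bayes' rule gives

$$
\mathbb P(A=1\mid\mathcal F_s,Y=1)=\frac{\pi bq}{ab+\pi bq}=\frac{q\omega}{1+q\omega}.\qquad∎
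$$

### EC.2.2 Proof of Lemma 2

We have $|\zeta|,|r|\le1$ and $z\in[0,1]^{n+2}$, so all weights stay positive. We use $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$.

In a round with $A=j$, the total $\sum_{i,k}(W^{j,+}_{ik}+W^{j,-}_{ik})$ changes by

$$
\varepsilon\kappa\,(Y-g^j)\sum_{i,k}(W^{j,+}_{ik}-W^{j,-}_{ik})z_iz_k .
$$

If the inner sum is positive, then $g^j=1$ and $Y-g^j\le0$. Otherwise $g^j=0$ and $Y-g^j\ge0$. The total therefore never increases, and each weight is at most $2(n+2)^2\le e^L$. Taking the logarithm of a final weight gives the first claim.

In each round, $\sum_wh_w$ is multiplied by $1-\varepsilon r\hat\Lambda/\beta$. At the end, every $w$ therefore satisfies

$$
-\varepsilon\sum rZ_w-\varepsilon^2\sum r^2\le\log h_w\le\log n-\varepsilon\sum r\hat\Lambda/\beta .
$$

Average these inequalities, giving mass $\theta_{wu}/\beta$ to each $w\ne u$ and the remaining mass to $u$. Since $Z_u=0$ in every round, the average of $Z_w$ is $\Lambda/\beta$. This gives the second claim. ∎

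### EC.2.3 Proof of Lemma 3

**Step I: good event and elementary bounds.** Apply Lemma EC.2 to each inequality in Lemma 2, noting that $|\xi|\le\beta$. For every $j$ and every monomial $f=z_iz_k$, we obtain

$$
\Big|\sum\mathbb E_s[\mathbf 1\{A=j\}\zeta f]\Big|\le3K+3\varepsilon\sum\mathbb E_s[\mathbf 1\{A=j\}\zeta^2f^2], \tag{EC.1}
$$

$$
\sum\bar g\,(a-\hat a)\xi\le3\beta K+3\beta\varepsilon\sum\mathbb E_sr^2. \tag{EC.2}
$$

Step IV applies Lemma EC.1 twice more. Over all pairs, the total failure probability is at most

$$
2n^2\big(4(n+2)^2+3\big)e^{-L}\le34n^4e^{-L}=34\delta/35 .
$$

We work on the event that all these inequalities hold.

The following bounds hold in every round:

- **(a)** $\pi\le\Lambda\le2\beta\pi$.
- **(b)** $\max(a,\hat a)\le\mathbb E_s\kappa=a+\pi\hat a\le2\max(a,\hat a)$.
- **(c)** $a\le2\hat a+3a\xi^2$ and $\hat a\le2a+3\hat a\xi^2$.
- **(d)** $(a-\hat a)^2\le\xi^2\,\mathbb E_s\kappa\le4\beta(a-\hat a)\xi$.
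- **(e)** $\hat a-a=-a\xi+B$, where $0\le B\le\tfrac12\max(a,\hat a)\xi^2$.

For (a), use $y/(2\beta)\le y/(1+y)\le1-e^{-y}\le y$ on $[0,\beta]$. For (b), write $a+\pi\hat a=a+\hat a-a\hat a$. For (c), note that a ratio greater than two between $a$ and $\hat a$ forces $3\xi^2>3\log^22>1$. For (d), note that $a-\hat a$ has the sign of $\xi$ and absolute value $\max(a,\hat a)(1-e^{-|\xi|})$, and use (b) and the inequalities behind (a). Bound (e) is Taylor's theorem.

Put $\psi=(1-A)\Lambda+A\beta$, so that $\Lambda\le\psi\le\beta$. Define

$$
\begin{aligned}
H_Y&=\sum\mathbb E_s[\kappa Y\psi]=\sum b\,(a\Lambda+\beta q\pi\hat a),\\
H_g&=\sum\mathbb E_s[\kappa g^A\psi]=\sum(g^0a\Lambda+\beta g^1\pi\hat a),\\
Q_Y&=\sum\xi^2\,\mathbb E_s[\kappa Y]=\sum b\,(a+q\pi\hat a)\xi^2,\\
Q_g&=\sum\bar g\,\xi^2\,\mathbb E_s\kappa,\\
M&=\sum a(b-g^0)\xi .
\end{aligned}
$$

Let $H=H_Y+H_g$ and $Q=Q_Y+Q_g$. We will show that $Q$, $\varepsilon H$ and $|M|$ are all $O(R)$.

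**Step II: consequences of the gates.** Suppose that $\phi=\sum_fc^A_ff$, where the coefficients do not depend on the round and $\sum_f|c^j_f|\le\ell$ for $j=0,1$. Suppose also that $\sum_f|c^A_f|f^2\le\nu$ in each round. Since $\zeta^2\le\kappa(Y+g^A)$, inequality (EC.1) implies

$$
\Big|\sum\mathbb E_s[\zeta\phi]\Big|\le6\ell K+3\varepsilon\sum\mathbb E_s[\kappa(Y+g^A)\nu]. \tag{EC.3}
$$

Now $\xi=\beta z_{n+1}-\sum_w\theta_{wu}z_w$. Writing this as $\sum_ic_iz_i$, we have $\sum_i|c_i|\le2\beta$ and

$$
\sum_i|c_i|z_i^2=\hat\Lambda^2/\beta+\Lambda\le\min\{2\beta,\ 3\psi+2\xi^2\}.
$$

The last bound uses $\hat\Lambda^2\le2\beta\Lambda+2\xi^2$. Because $z_{n+2}=1$, the monomials include the constant and every $z_i$. We may therefore apply (EC.3) with three choices:

| $\phi$ | $\ell$ | $\nu$ |
|---|---|---|
| $\psi$ | $\beta$ | $\psi$ |
| $(1-A)\xi$ | $2\beta$ | $3\psi+2\xi^2$ |
| $\xi^2$ | $4\beta^2$ | $2\beta(3\psi+2\xi^2)$ |

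Using $g^A\le\bar g$, these give, in order,

$$
H_g\le H_Y+6\beta K+3\varepsilon H, \tag{EC.4}
$$

$$
|M|\le12\beta K+9\varepsilon H+6\varepsilon Q, \tag{EC.5}
$$

$$
Q_Y\le Q_g+24\beta^2K+18\beta\varepsilon H+12\beta\varepsilon Q. \tag{EC.6}
$$

**Step III: error of the position effects.** We have $\mathbb E_sr^2=\bar g\,(a\pi+(a-\hat a)^2)$. By (a) and (c),

$$
\bar ga\pi\le g^0a\Lambda+2g^1\pi\hat a+3\bar ga\xi^2 .
$$

Together with (b) and (d), this gives $\sum\mathbb E_sr^2\le2H_g+4Q_g$. Then (d) and (EC.2) yield

$$
Q_g\le12\beta^2(K+2\varepsilon H+4\varepsilon Q).
$$

Combining this with (EC.6), and using $\beta\ge1$,

$$
Q\le48\beta^2K+66\beta^2\varepsilon H+108\beta^2\varepsilon Q. \tag{EC.7}
$$

Next, (a) and (c) give

$$
H_Y\le2\beta I+\beta\sum bq\pi(2a+3\hat a\xi^2)\le4\beta I+3\beta Q .
$$

By (EC.4), $H\le2H_Y+6\beta K+3\varepsilon H$. Since $3\varepsilon\le1/2$,

$$
H\le16\beta I+12\beta Q+12\beta K. \tag{EC.8}
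$$

Substitute (EC.8) into (EC.7). The coefficient of $Q$ on the right is at most $900\beta^3\varepsilon\le1/2$, so $Q\le98\beta^2K+2112\beta^3\varepsilon I$. Inequalities (EC.8) and (EC.5) now give

$$
Q+\varepsilon H+|M|\lesssim R. \tag{EC.9}
$$

**Step IV: the score and its slope.** Let $T$ be the increment of $D$, and let $X$ be the increment of $N-qD$. Then

$$
T=Ag^0\hat a+(1-A)\hat\pi(Y-g^0),
$$

$$
X=A\hat aY-qT=A\hat a(Y-qg^0)-q(1-A)\hat\pi(Y-g^0).
$$

In particular, $|T|,|X|\le1$. We have $\mathbb E_sT^2\le g^0\pi\hat a+a\hat\pi^2(b+g^0)$. Also, $\hat\pi\le\pi+|\xi|$ implies $\hat\pi^2\le2\Lambda+2\xi^2$. With (a) and (c), it follows that

$$
\sum\mathbb E_sT^2\le4H+5Q,\qquad \sum\mathbb E_s(A\hat aY)^2\le H.
$$

Hence $\sum\mathbb E_sX^2\lesssim H+Q$. By Lemma EC.1 and (EC.9),

$$
\Big|N-qD-\sum\mathbb E_sX\Big|+\Big|D-\sum\mathbb E_sT\Big|\lesssim R. \tag{EC.10}
$$

It remains to bound the two sums of conditional means. Lemma 1 gives

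$$
\mathbb E_sT=a\hat\pi b+g^0(\hat a-a),\qquad \mathbb E_s[A\hat aY]=q\pi\hat ab .
$$

Since $\pi\hat a-a\hat\pi=\hat a-a$, we obtain $\mathbb E_sX=q(b-g^0)(\hat a-a)$. By (b), (e) and the inequality $qb\,\mathbb E_s\kappa\le\mathbb E_s[\kappa Y]$,

$$
\Big|\sum\mathbb E_sX\Big|\le|M|+\sum(qb+g^0)B\le|M|+Q/2\lesssim R .
$$

For the slope, substitute $\hat\pi=\pi-(\hat a-a)$ and then apply (e):

$$
\mathbb E_sT=a\pi b+a(b-g^0)\xi-a\pi b\,\xi+(g^0-ab)B .
$$

Since $\xi\le(1+\xi^2)/2$ and $0\le B\le\xi^2/2$, this is at least $a\pi b/2+a(b-g^0)\xi-ab\xi^2$. Therefore

$$
\sum\mathbb E_sT\ge I/2-|M|-Q .
$$

Combining these two bounds with (EC.9) and (EC.10) proves the lemma. ∎

### EC.2.4 Proof of Theorem 1

Take $C=\max(1800,4C_1)$, and work on the event of Lemma 3. Since $C_1\beta^3\varepsilon\le1/4$,

$$
D\ge I/4-C_1\beta^2K .
$$

This proves the first claim. It also gives $I\le4D+4C_1\beta^2K$, and hence $R\le2\beta^2K+4\beta^3\varepsilon D$. If $D>0$, then

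$$
|N/D-q|\le C_1R/D\le C(\beta^3\varepsilon+\beta^2K/D).
$$

Because $q\le1$, clipping at one cannot increase the error. ∎

### EC.2.5 Proof of Lemma 4

The contribution of a cascade to $I$ depends only on that cascade. It is at most the sum of $\Lambda$ over the cascade's rounds, which is at most $\beta$ because the sets $S_t$ are disjoint.

In each round, $a\ge e^{-\beta}$ and $\pi b\ge\mathbb E_s[AY]$. The expected contribution is therefore at least

$$
e^{-\beta}\,\mathbb P(1\le t_u<\infty,\ t_v>t_u+1).
$$

The event in this probability occurs whenever the event defining $\rho_{uv}$ occurs and all pairs into $v$ are closed. These two events are independent, since a path avoiding $v$ uses no pair into $v$. The second has probability at least $e^{-\beta}$. ∎

### EC.2.6 Proof of Theorem 2

Work on the event of Lemma 3, on which the conclusions of Theorem 1 hold. Every pair with $D\ge D_0$ then has error at most $\eta/6+\eta/6=\eta/3$. So no pair with $p_{uv}=0$ is reported, and every pair with $p_{uv}\ge\eta$ and $D\ge D_0$ is reported.

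Suppose that $m\rho_{uv}\ge16e^{2\beta}D_0$. By Lemma 4 and the Chernoff bound, $I\ge8D_0$ except with probability $\exp(-2D_0/\beta)\le e^{-L}$. When $I\ge8D_0$,

$$
D\ge2D_0-C\beta^2L/\varepsilon=2D_0-\eta D_0/6\ge D_0 .
$$

The total failure probability is at most $34\delta/35+n^2e^{-L}\le\delta$. ∎

### EC.2.7 Proof of Corollary 1

Add a node $0$ as the only seed, set $p_{0w}=p_{\rm init}$ for all $w$, and increase every observed time by one. The result is a cascade on $n+1$ nodes of width at most $\beta+\log2$. In this network the reach of $(u,v)$ is $\rho^+_{uv}$. Apply Theorem 2 and discard the pairs involving node $0$. This proves part 1.

Now fix $u\ne v$. A simple open path from $0$ to $v$ either avoids $u$, or has an initial segment that reaches $u$ and avoids $v$. Hence

$$
\rho^+_{uv}+\rho^+_{vu}\ge\mathbb P(t_v<\infty).
$$

If $m\,\mathbb P(t_v<\infty)\ge2m_0$, part 1 reports at least one direction of every edge at $v$. This proves part 2. ∎

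## EC.3 Proofs Omitted in Section 4

### EC.3.1 Proof of Theorem 3

All limits are taken as $n\to\infty$ with $\beta,\eta,\rho$ fixed.

**Step I: hard instances.** Put

$$
J=\lceil\sqrt n\,\rceil,\qquad k=\lceil\beta/\eta\rceil,\qquad \theta=-\log(1-\eta),\qquad \tau=(\beta-\theta)/k .
$$

Then $\tau\le\eta\le\theta<0.3$. The network consists of candidates $u_1,\dots,u_J$, a set of $k$ helpers, a target $v$, and a core of $n_0=n-J-k-1$ nodes. Its edges are as follows.

- Every ordered pair of distinct core nodes has weight $\beta/n_0$.
- A fixed core node $o$ has an edge of weight $\beta$ to each candidate and each helper.
- Each helper has an edge of weight $\tau$ to $v$.
- In instance $i\in[J]$, there is also an edge of weight $\theta$ from $u_i$ to $v$.

Every instance has width at most $\beta$, and $p_{u_iv}=\eta$ in instance $i$.

A backward breadth-first search shows that the set of core nodes with an open path to $o$ has the law of the component of a fixed vertex in $G(n_0,1-e^{-\beta/n_0})$. The mean degree of this graph tends to $\beta\ge2$. Its largest component therefore contains more than $3/4$ of the vertices with probability tending to one (Erdős and Rényi 1960).

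For large $n$, the set thus has at least $n_0/2\ge7n/16$ elements with probability at least $1/2$. A set of that size contains a seed with probability at least $1-e^{-7\rho}\ge7\rho/2$. Hence, for large $n$,

$$
\rho_{u_iv}\ge(1-p_{\rm init})^2(1-e^{-2})\cdot\tfrac74\rho\ge\rho .
$$

An $(\eta,\rho)$-correct output must therefore identify $i$.

**Step II: removing seeds outside the core.** Suppose that $m<e^{2\beta}\log n/(800\rho\eta^2)$. The probability that some cascade has a seed outside the core is at most $m(J+k+1)p_{\rm init}=o(1)$. Seeding only the core thus changes the success probability by $o(1)$. Let $P_i$ be the resulting law of one cascade in instance $i$.

Under $P_i$, we have $\mathbb P(t_o<\infty)\le np_{\rm init}=16\rho$. If $t_o=\infty$, no node outside the core is infected. Otherwise, each candidate and helper is independently infected at time $t_o+1$ with probability $1-e^{-\beta}$, and is never infected if this fails. The target is infected at time $t_o+2$ or never.

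Let $F$ be the number of infected helpers, and put $b=e^{-\tau F}$. The target survives with probability $(1-\eta)b$ if $u_i$ is infected, and with probability $b$ if it is not.

**Step III: information per cascade.** Let $P_*$ be the same law, except that whenever $t_o<\infty$ the target survives with probability $(1-\eta)b$, regardless of the candidates. This law does not depend on $i$. By the chain rule,

$$
\mathrm{KL}(P_i\|P_*)\le16\rho\,e^{-\beta}\;\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}((1-\eta)b)\big),
$$

where $F\sim\mathrm{Bin}(k,1-e^{-\beta})$. We bound KL by $\chi^2$, and then use $1/(1-e^{-y})\le1+1/y$ with $y=\theta+\tau F\ge\tau(F+1)$. The Bernoulli divergence is at most

$$
\frac{\eta^2b}{(1-\eta)\,(1-(1-\eta)b)}\le\frac43\,\eta^2b\Big(1+\frac1{\tau(F+1)}\Big).
$$

Since $k(e^\tau-1)\le e^{k\tau}-1\le e^\beta$,

$$
\mathbb Eb=e^{-k\tau}\big(1+e^{-\beta}(e^\tau-1)\big)^k\le e^{\theta-\beta+1}\le\tfrac43\,e^{1-\beta}.
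$$

Under the law tilted by $b$, the variable $F$ is again binomial. Its success probability $p'$ satisfies $p'\ge(1-e^{-\beta})e^{-\tau}\ge0.64$. For this binomial law, the mean of $1/(F+1)$ is at most $1/(kp')$. Because $\tau kp'\ge1.7\cdot0.64>1$, we get

$$
\mathbb E\Big[\frac{b}{\tau(F+1)}\Big]\le\mathbb Eb .
$$

The expected Bernoulli divergence is therefore at most $\frac{32e}{9}\eta^2e^{-\beta}\le10\eta^2e^{-\beta}$. Consequently,

$$
\mathrm{KL}(P_i\|P_*)\le160\rho\,\eta^2e^{-2\beta}.
$$

**Step IV: Fano's inequality.** Draw $i$ uniformly from $[J]$. The mutual information between $i$ and the $m$ cascades is at most $m\max_i\mathrm{KL}(P_i\|P_*)\le\frac15\log n$. By Fano's inequality, any algorithm identifies $i$ with probability at most

$$
\frac{\frac15\log n+\log2}{\log J}\le\frac25+o(1).
$$

Restoring the seeds outside the core adds $o(1)$. For large $n$, the success probability is below $1/2$ on at least one instance, which proves the theorem. ∎
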